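\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\qmc}{\mathbb{Q}_{\mathrm{MC}}^N}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dchi}{D_{\chi^2}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\dhell}{D_{\mathrm{Hell}}}

\title{Necessary Sample Size in Importance Sampling:\\ a Proof with One Chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sanz-Alonso bounds the $f$-divergence between the target and the proposal
of a successful importance sampler in terms of its sample size. We prove it in one
chain of inequalities, using only that a convex function of one variable lies below
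its chord. The argument also shows that the original statement omits a case, in which
it can be false. We give the best possible bound in that case, and obtain the original
bound for all parameters for which it is valid. The sample size conditions for the
Kullback-Leibler, $\chi^2$, total variation and Hellinger divergences follow, apart
from exceptions with at most three samples, where we give counterexamples.
\end{abstract}

\noindent\emph{Some key words:} Convexity; $f$-divergence; Importance Sampling; Sample Size.

\section{Introduction}
Consider a \emph{target} probability measure $\p$ that has density $g$ with respect to
a \emph{proposal} probability measure $\Q$. An importance sampler draws $N$ points from
$\Q$ and weights them by $g$. The main theorem of \citet[Theorem~1]{SA} concerns a
convex function $f$ with $f(1)=0$, and assumes that, with positive probability, the
weights add up to at most $1+\epsilon$ while the sample mean of $f\circ g$ is within
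$\delta$ of its expectation $D_f(\p\|\Q)$. The stated conclusion is
\begin{equation}\label{eq:original}
D_f(\p\|\Q)\le U_f(N,\epsilon)+\delta,
\end{equation}
where
\begin{equation}\label{eq:U}
U_f(N,\epsilon):=\frac{f(M)+(N-1)f(0)}{N},\qquad M:=(1+\epsilon)N.
\end{equation}
This note gives a simpler proof.

The idea is as follows. The constraint on the weights keeps every sampled value of $g$
in $[0,M]$. On that interval $f$ can be replaced by its chord, and the sample mean of
an affine function of $g$ depends on nothing but the total weight.

The original proof, which is the only one we know of, is already short. It extends
$D_f$ to unnormalized weight vectors, uses the convexity of that extension in $N$
variables, maximizes it over the vertices of a simplex, and integrates the resulting
bound over the event of success. Ours needs none of these four steps, and it rests on
no lemma or cited result.

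One correction is unavoidable. The simplex of weight vectors with mass \emph{at most}
$1+\epsilon$ has the origin among its vertices, and Lemma~1 of \citet{SA} leaves that
vertex out. As a result \eqref{eq:original} can fail when $f(M)<f(0)$.
Theorem~\ref{thm:main} below gives \eqref{eq:original} when $f(M)\ge f(0)$, and the
bound $f(0)+\delta$ otherwise. Proposition~\ref{prop:sharp} shows that nothing has been
given up: when $f(M)<f(0)$, either the original statement is false, or
\eqref{eq:original} holds for every target and proposal with no hypothesis on the
sample. Our comments and numbering refer to the 2016 preprint; we have not compared it
with the later journal version.

We turn to related work. Averaging the chord of a convex function is a classical
device, which underlies the inequalities of \citet{Pe}, \citet{Ed} and \citet{LR}.
The closest use known to us is that of \citet[Lemma~4 and Corollary~2]{Bi}, who obtains
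sharp bounds on $f$-divergences when $g$ is bounded. Here $g$ may be unbounded, and we
apply the device to the sample, on which the hypothesis supplies the bound. The
formulation of the problem and the quantity $U_f$ are due to \citet{SA}. Sample size
requirements under other criteria of success appear in \citet{CD} for the
Kullback-Leibler divergence, in \citet{APSS} and \citet{SW} for the $\chi^2$
divergence, and in \citet{BS} for general $f$-divergences.

Sections~\ref{sec:background} and~\ref{sec:div} fix the definitions.
Section~\ref{sec:main} proves the theorem, then shows that it is optimal and
specializes it to four divergences. Section~\ref{sec:examples} contains the
counterexamples, and Section~\ref{sec:conclusion} a closing comment.

Notation: The integral of $\phi$ against a measure $\nu$ is written $\nu(\phi)$.
Throughout, $N\ge1$ is an integer, $\epsilon,\delta>0$, and $M$ and $U_f$ are as in
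\eqref{eq:U}. We set $0\log0=0$.

\section{Background on Importance Sampling}\label{sec:background}
Fix a version of $g=d\p/d\Q$ with values in $[0,\infty)$, and let $v^1,\dots,v^N$ be
independent draws from $\Q$. The Monte Carlo estimate of $\Q(\phi)$ and the importance
sampling estimate of $\p(\phi)$ are
\[
\qmc(\phi):=\frac1N\sum_{n=1}^N\phi(v^n),\qquad
\pi^N(\phi):=\frac1N\sum_{n=1}^N g(v^n)\phi(v^n).
\]
The weights $g(v^n)/N$ are not normalized. Their total $\pi^N(1)$ has expectation one,
but on a given sample it may be as small as zero.

\section{The $f$-divergences and their Range}\label{sec:div}
Let $f:[0,\infty)\to\R$ be convex with $f(1)=0$ and, as usual, $f(0)=f(0+)$. (If
$f(0)=\infty$ is allowed, the bound in Theorem~\ref{thm:main} is infinite and there is
nothing to prove.) The associated divergence is
\[
D_f(\p\|\Q):=\Q(f\circ g).
\]
Table~\ref{tab} lists the standard cases. In each of them $f(M)\ge f(0)$ as soon as
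$N\ge4$.

\begin{table}[ht]
\centering
\caption{The divergences treated by \citet{SA}, with a second generator for $\chi^2$.}
\label{tab}
\smallskip
\begin{tabular}{l|ccc}
Divergence & $f(x)$ & $U_f(N,\epsilon)$ & $f(M)\ge f(0)$\\ \hline
$\dkl$ & $x\log x$ & $(1+\epsilon)\log M$ & always\\
$\dchi$ & $(x-1)^2$ & $N(1+\epsilon)^2-1-2\epsilon$ & iff $M\ge2$\\
$\dchi$ & $x^2-1$ & $N(1+\epsilon)^2-1$ & always\\
$\dtv$ & $|x-1|/2$ & $1+\epsilon/2-1/N$ & iff $M\ge2$\\
$\dhell^2$ & $(\sqrt x-1)^2$ & $2+\epsilon-2\sqrt{(1+\epsilon)/N}$ & iff $M\ge4$
\end{tabular}
\end{table}

The discussion of optimality, though not the proof of Theorem~\ref{thm:main}, uses the
range of $D_f$, which was found by \citet{Va}. We recall the argument. A density that
equals $L\ge1$ with $\Q$-probability $1/L$, and vanishes otherwise, has divergence
\[
h(L):=f(0)+\frac{f(L)-f(0)}{L}.
\]
By convexity $h$ is continuous and non-decreasing, with $h(1)=0$ and a limit
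$V_f\in[0,\infty]$ at infinity. Convexity also gives $f(x)\le f(0)+\{h(L)-f(0)\}x$ for
$0\le x\le L$. If $V_f$ is finite, let $L\to\infty$, put $x=g$ and integrate, using
$\Q(g)=1$. Thus, in all cases,
\begin{equation}\label{eq:range}
D_f(\p\|\Q)\le V_f\qquad\text{for every target and proposal.}
\end{equation}

\section{Main Results. The Sample Size Bound}\label{sec:main}

\begin{theorem}[Sample size bound]\label{thm:main}
Suppose that the event on which both
\begin{itemize}
\item[i)] $\pi^N(1)\le1+\epsilon$,
\item[ii)] $|\Q(f\circ g)-\qmc(f\circ g)|\le\delta$
\end{itemize}
hold has positive probability. Then
\[
D_f(\p\|\Q)\le\max\{U_f(N,\epsilon),f(0)\}+\delta.
\]
This is \eqref{eq:original} whenever $f(M)\ge f(0)$.
\end{theorem}

\begin{proof}
Fix a sample satisfying i) and ii). By i), each $g(v^n)$ belongs to $[0,M]$, where $f$
lies below its chord $f(0)+sx$, with $s:=\{f(M)-f(0)\}/M$. So, by ii),
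\[
D_f(\p\|\Q)-\delta\;\le\;\frac1N\sum_{n=1}^N f\bigl(g(v^n)\bigr)
\;\le\;\frac1N\sum_{n=1}^N\bigl\{f(0)+s\,g(v^n)\bigr\}\;=\;f(0)+s\,\pi^N(1).
\]
As $0\le\pi^N(1)\le1+\epsilon$, the right side is at most
$f(0)+s(1+\epsilon)=U_f(N,\epsilon)$ if $s\ge0$, and at most $f(0)$ if $s<0$.
\end{proof}

\begin{remark}\label{rem:every}
The proof uses a single sample, and never its distribution. Hence, if $D_f(\p\|\Q)$
exceeds the bound, then \emph{every} sample violates i) or ii).
\end{remark}

The main theorem is now proved. The next result shows that its conclusion cannot be
improved, except by the unconditional bound \eqref{eq:range}.

\begin{proposition}[Optimality]\label{prop:sharp}
Fix $f,N,\epsilon,\delta$, and let $B:=\max\{U_f(N,\epsilon),f(0)\}$. The supremum of
$D_f(\p\|\Q)$ over the pairs that satisfy the hypothesis of Theorem~\ref{thm:main} is
$\min\{V_f,B+\delta\}$. In particular, that hypothesis implies \eqref{eq:original} if
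and only if
\[
f(M)\ge f(0)\qquad\text{or}\qquad V_f\le U_f(N,\epsilon)+\delta.
\]
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} and \eqref{eq:range} bound the supremum from above. The pair
$\p=\Q$ satisfies the hypothesis and has divergence zero, so it remains to approach
any $d$ with $0<d<\min\{V_f,B+\delta\}$. Choose $L>1$ with $h(L)=d$.

On the convex set $\{x\in[0,\infty)^N:\sum x_n\le M\}$, the continuous function
$N^{-1}\sum f(x_n)$ equals $0$ at $(1,\dots,1)$, and equals $B$ at the origin or at
$(M,0,\dots,0)$. It therefore equals $\min\{d,B\}$ at some $x$. Put
$t:=N^{-1}\sum x_n$. For small $\eta>0$, define $\Q$ and $g$ on $\{1,\dots,N,a,b\}$ by
\[
\Q(\{n\})=\frac{\eta}{N},\quad g(n)=x_n,\qquad
\Q(\{a\})=\frac{1-\eta t}{L},\quad g(a)=L,\qquad g(b)=0,
\]
the remaining mass, which is positive because $L>1$, going to $b$. Then $\Q(g)=1$, so
$g$ is the density of a probability measure $\p$, and $D_f(\p\|\Q)\to h(L)=d$ as
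$\eta\to0$. The sample $(1,\dots,N)$ has positive probability and satisfies i). It
gives $\qmc(f\circ g)=\min\{d,B\}$, which differs from $d$ by less than $\delta$, so
it also satisfies ii) when $\eta$ is small.

For the last assertion, $\min\{V_f,B+\delta\}\le U_f(N,\epsilon)+\delta$ holds exactly
when $B=U_f(N,\epsilon)$ or $V_f\le U_f(N,\epsilon)+\delta$, and
$U_f(N,\epsilon)-f(0)=\{f(M)-f(0)\}/N$.
\end{proof}

We next recover the four explicit thresholds of \citet[Theorem~2]{SA}. They are stated
there with probability at least $1/2$, and without the side conditions on $N$ and $M$
in items 2--4. Section~\ref{sec:examples} shows that none of these side conditions can
be deleted.

\begin{theorem}[Sample size bound: four divergences]\label{thm:four}
Say that a sample \emph{fails for} $\psi$ if $\pi^N(1)>1+\epsilon$ or
$|\qmc(\psi)-\Q(\psi)|>\delta$. For $\psi=g\phi$, the latter inequality reads
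$|\pi^N(\phi)-\p(\phi)|>\delta$.
\begin{enumerate}
\item If $N<(1+\epsilon)^{-1}\exp\{(\dkl-\delta)/(1+\epsilon)\}$, every sample fails
for $g\log g$.
\item If $2\le N<(1+\epsilon)^{-2}(1+2\epsilon+\dchi-\delta)$, the sample fails for
$g^2$ with probability at least $1/2$. If $N<(1+\epsilon)^{-2}(1+\dchi-\delta)$, every
sample fails for $g^2$.
\item If $M\ge2$ and $N<(1+\epsilon/2+\delta-\dtv)^{-1}$, every sample fails for
$|g-1|/2$.
\item If $M\ge4$ and $N<4(1+\epsilon)(2+\epsilon+\delta-\dhell^2)^{-2}$, every sample
fails for $(\sqrt g-1)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each claim about every sample, Table~\ref{tab} turns the assumptions into
$f(M)\ge f(0)$ and $D_f>U_f(N,\epsilon)+\delta$, with $f(x)=x^2-1$ in item~2.
Remark~\ref{rem:every} then applies.

For the first claim of item~2, take a sample that does not fail. Since
$(1+\epsilon)^2\ge4\epsilon$,
\[
(1+\epsilon)\max_n g(v^n)\ge\pi^N(g)\ge1+\dchi-\delta
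>N(1+\epsilon)^2-2\epsilon\ge(1+\epsilon)M/2.
\]
So some $g(v^n)$ exceeds $M/2$, and only one does, because their sum is at most $M$.
With $p$ the $\Q$-probability that $g>M/2$, exactly one exceedance has probability
\[
Np(1-p)^{N-1}\le(1-1/N)^{N-1}\le1/2.
\]
Here we maximized at $p=1/N$, and then used Bernoulli's inequality
$\{1+1/(N-1)\}^{N-1}\ge2$.
\end{proof}

\section{Examples}\label{sec:examples}
First let $g=100$ with $\Q$-probability $0.01$, and $g=0$ otherwise, so that
$\dtv=0.99$ and $\dhell^2=1.8$. With probability $0.99^N$ all the weights vanish, in
which case i) holds and $\qmc(f\circ g)=f(0)$. Take $\delta=0.49$ for total variation
and $\delta=0.8$ for Hellinger. In both cases $D_f=f(0)+\delta$, so ii) holds as well.
Yet $D_f>U_f(N,\epsilon)+\delta$ if $M<2$, respectively $M<4$, which contradicts
\eqref{eq:original}. Since then $N\le3$ and $0.99^N>0.97$, items 3 and 4 of
Theorem~\ref{thm:four} would be false without their side conditions, even if failure
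were claimed only with probability $1/2$.

For other generators the omitted case occurs at every sample size. The function
$f(x)=2(1-\sqrt x)$ also generates $\dhell^2$. It is strictly decreasing, with $V_f=2$
and $U_f(N,\epsilon)=2-2\sqrt{(1+\epsilon)/N}$. By Proposition~\ref{prop:sharp},
\eqref{eq:original} has counterexamples whenever $\delta<2\sqrt{(1+\epsilon)/N}$.

Finally, take $N=1$ and $\epsilon=\delta=1/2$, and let $g$ equal $3/2$, $9$ and $0$
with $\Q$-probabilities $3/5$, $1/90$ and $7/18$. Then $\Q(g)=1$, $\p(g)=9/4$ and
$\dchi=5/4$, so the first threshold in item~2 is $11/9>N$. With probability $3/5$,
however, $\pi^1(1)=1+\epsilon$ and $\pi^1(g)=\p(g)$. Thus the first claim of that item
requires $N\ge2$.

\section{Conclusion}\label{sec:conclusion}
The sample size bound depends on $f$ only through its chord over $[0,(1+\epsilon)N]$.
When the chord rises, the extreme sample puts all the permitted weight on one point,
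and the bound is that of \citet{SA}. When it falls, the extreme sample carries no
weight at all, and $f(0)$ takes the place of $U_f(N,\epsilon)$.

\end{document}
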